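# ALMOST SURE INCOMPLETE LEARNING FROM ENDOGENOUS DATA WITH MULTIDIMENSIONAL ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent repeatedly chooses a vector of regressors, observes one normal response, and maximizes total discounted reward under a smooth prior with normal or lighter tails. We prove an incomplete learning theorem for any number d ≥ 2 of coefficients and any discount factor below one. For almost every parameter at which the full-information optimum is regular, an optimal policy almost surely fails to learn the parameter and eventually stays away from the best action. In particular, if the arms of a linear bandit form a smooth, positively curved convex surface around the origin, an optimal policy approaches the best arm with probability zero.

KEYWORDS: Incomplete learning, limit of beliefs, linear bandits, optimal experimentation.

## 1. INTRODUCTION

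Consider an agent who at times $t=0,1,\ldots$ chooses an action $x_t$ from a compact set $K\subset\mathbb R^d$ and observes $y_t=\theta^\top x_t+\varepsilon_t$. The $\varepsilon_t$ are independent standard normal variables, and the unknown vector $\theta$ has prior distribution $\Pi$. The expected reward of action $x$ is $r(x,\theta^\top x)$, and the agent maximizes

$$\int E_\theta\Big\{\sum_{t=0}^\infty\beta^t r(x_t,\theta^\top x_t)\Big\}\,d\Pi(\theta),\qquad 0\le\beta<1. \tag{1.1}$$

If $K$ consists of the coordinate vectors and $r(x,\mu)=\mu$, this is the normal multi-armed bandit. For independent arms, Brezzi and Lai (2000) showed that the optimal rule settles on an inferior arm with positive probability and learns only one of the means (cf. Rothschild (1974), Banks and Sundaram (1992)). The wider question behind their work is what an optimizing agent learns when actions can be varied continuously (cf. McLennan (1984), Easley and Kiefer (1988), Kiefer and Nyarko (1989), Aghion, Bolton, Harris and Jullien (1991)). Small experiments are then almost free, and each revision of beliefs moves the action and generates new information.

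Most known results give failure with positive probability. They include Lai and Robbins (1982) and den Boer and Zwart (2014) on least squares rules, Loertscher and McLennan (2012) on finitely many parameters with an uninformative action, and Slivkins, Xu and Zuo (2025) on greedy rules in structured bandits. The closest work is that of Kaji, Kandori and Yamamoto (2026). For a single control variable, an unknown intercept and slope, and a normal prior, they prove that an optimal policy almost surely fails to learn the slope at almost every regular parameter.

We prove almost sure failure for any number of control variables, for curved action sets, and for priors that need not be normal. Roughly, a parameter is *regular* if the best action is a unique nondegenerate maximum, nearby actions identify $\theta$, and the reward at the best action is sensitive to the mean response. At almost every regular parameter, the information matrix almost surely stays bounded in some direction, and the loss per period is eventually bounded away from zero. Moreover, whenever the limiting belief is sufficiently concentrated near a regular parameter, the agent learns *exactly one* linear combination of the $d$ coefficients. This is a counterpart, for a continuum of actions, of the second conclusion of Brezzi and Lai.

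No index rule is available here. In Section 2 we instead bound the difference between the optimal and myopic actions, separately along each principal direction of uncertainty. In Section 3 we construct a Lyapunov function that controls experimentation in all these directions at once. Section 4 gives the incomplete learning theorem and two examples.

## 2. BOUNDS FOR THE OPTIMAL ACTION

We assume throughout that $d\ge2$ and that the following hold.

(A1) The function $r(x,\mu)$ is $C^\infty$ on $\mathbb R^d\times\mathbb R$. It and each of its derivatives grow at most polynomially in $\mu$, uniformly for bounded $x$.

(A2) $\Pi(d\theta)$ is proportional to $w(\theta)\Pi_0(d\theta)$, where $\Pi_0=N(m_0,\Sigma_0)$ is nondegenerate and $w\geq0$ is a nonzero Schwartz function.

Assumption (A2) covers nondegenerate normal priors, their finite mixtures, and all smooth densities with compact support.

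Rules may be randomized. We call a rule *optimal* if, after almost every history, its continuation maximizes (1.1) for the current posterior. For $\beta>0$ every maximizer of (1.1) has this property, and for $\beta=0$ it describes the myopic rules. Let $\mathcal F_t$ be generated by $x_0,y_0,\ldots,y_{t-1},x_t$.

Let $P$ and $Q$ be the laws of the process when $\theta$ has distribution $\Pi$ and $\Pi_0$, respectively. Then $P\ll Q$, and the two are equivalent on each $\mathcal F_t$. The symbols $E$ and $E_t=E(\cdot\mid\mathcal F_t)$, and "a.s.", will refer to $Q$. An optimal rule is optimal under $Q$ for the reward $f(x,\theta)=w(\theta)r(x,\theta^\top x)$.

Under $Q$, the conditional law of $\theta$ given $\mathcal F_t$ is $N(m_t,\Sigma_t)$. With $V_t=\Sigma_t^{-1}$ and $s_t^2=x_t^\top\Sigma_tx_t$,

$$V_{t+1}=V_t+x_tx_t^\top,\qquad m_{t+1}=m_t+\frac{\Sigma_tx_t\,\xi_t}{\sqrt{1+s_t^2}},\qquad \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tx_tx_t^\top\Sigma_t}{1+s_t^2}, \tag{2.1}$$

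where $\xi_t$ is standard normal and independent of $\mathcal F_t$.

A *state* is a pair $S=(m,\Sigma)$ with $\Sigma$ nonnegative definite. Let $\bar f(x,S)$ be the mean of $f(x,\theta)$ under $N(m,\Sigma)$. By (A1), (A2) and the heat equation, $\bar f$ has bounded derivatives of every order, for bounded $x$ and all states.

A parameter $\theta$ is *regular* if it satisfies the following conditions.

(C1) $w(\theta)>0$, and $x\mapsto r(x,\theta^\top x)$ has a unique maximizer $x^*=x^*(\theta)$ on $K$, with $x^*\neq0$.

(C2) Near $x^*$, the set $K$ is a smooth manifold without boundary whose tangent space, together with $x^*$, spans $\mathbb R^d$. The Hessian of $r(x,\theta^\top x)$ along $K$ is negative definite at $x^*$.

(C3) $r_\mu(x^*,\theta^\top x^*)\ne0$.

Regular parameters form an open set, on which $x^*(\cdot)$ is smooth.

Fix a regular $\theta^*$ for this section and the next, and write $x^*=x^*(\theta^*)$. Changing the signs of $\theta$ and $y_t$ if necessary, we take $r_\mu>0$ in (C3). Let $x(z)$ be a chart for $K$ near $x^*$. For $S$ in a small convex neighborhood $\mathcal U$ of $S^*=(\theta^*,0)$, there is a unique myopic action $g=g(S)$. It is smooth in $S$, and

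$$\bar f(g,S)-\bar f(x,S)\ge c|x-g|^2\qquad(x\in K). \tag{2.2}$$

Extend $g$ to all states as a bounded function with bounded derivatives. At $g$, put

$$D=\partial x/\partial z,\qquad G=(-\nabla_z^2\bar f)^{-1},\qquad T=\nabla_m(\nabla_z\bar f)^\top,\qquad \kappa=|\Sigma g|,$$

so that $\partial g/\partial m=DGT^\top$. Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $K,r,w,\beta,\theta^*$. The expression $O(\kappa)g$ means $g$ times a scalar of order $\kappa$. We shrink $\mathcal U$ when needed.

LEMMA 1: *There are smooth symmetric matrix functions $B$ and $H$ on $\mathcal U$, with $H$ uniformly positive definite, such that $\hat\Sigma=\Sigma+\Sigma B\Sigma$ and $M=H\hat\Sigma$ satisfy*

$$DGT^\top\Sigma x=Mx+O(\kappa)g+O(\kappa^2)\quad\text{if }|\Sigma x|=O(\kappa), \tag{2.3}$$

$$DGD^\top\Sigma Tb=MDb+O(\kappa)g+O(\kappa^2)\quad\text{if }|b|=O(\kappa). \tag{2.4}$$

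PROOF: Take expectations under $N(m,\Sigma)$, and write $\vartheta=\theta-m$ and $\mu=\theta^\top g$. At $g$,

$$\nabla_z\, r(x,\theta^\top x)=A(\mu)+r_\mu D^\top\vartheta,\qquad A(\mu)=D^\top(r_x+r_\mu m).$$

Multiplying by $w$, differentiating in $\theta$ and taking expectations gives

$$T=E(wr_\mu)D+gh^\top+E(\nabla w\,A^\top)+E(r_\mu\nabla w\,\vartheta^\top)D,$$

where $h=E\{wD^\top(r_{x\mu}+r_{\mu\mu}\theta)\}$.

By the Gaussian interpolation formula for covariances, a smooth function of $\theta$ and a smooth function of $\mu$ have covariance $O(|\Sigma g|)$, provided their derivatives grow polynomially. Together with Stein's identity, this gives

$$E(r_\mu\nabla w\,\vartheta^\top)=(Er_\mu)(E\nabla^2w)\Sigma+O(\kappa).$$

In the same way, the first-order condition for $g$ becomes

$$(Ew)(EA)^\top+(Er_\mu)(E\nabla w)^\top\Sigma D=O(\kappa).$$

Put $\rho=(Ew)(Er_\mu)>0$ and $B=\nabla_m^2\log Ew$. Factoring $E(wr_\mu)$ and $E(\nabla w\,A^\top)$ up to $O(\kappa)$, and eliminating $EA$, we get

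$$T=\rho(I+B\Sigma)D+gh^\top+O(\kappa). \tag{2.5}$$

Define $\Xi=D+gh^\top/\rho$ and $H=\rho\,\Xi G\Xi^\top+gg^\top$. By (C2), $H$ is positive definite. From (2.5) and $\hat\Sigma g=O(\kappa)$,

$$T^\top\Sigma x=\rho\,\Xi^\top\hat\Sigma x+O(\kappa^2),\qquad D^\top\Sigma Tb=\rho\,\Xi^\top\hat\Sigma Db+O(\kappa^2).$$

Multiply on the left by $DG$. The columns of $\rho DG\Xi^\top-H$ are multiples of $g$, so (2.3) and (2.4) follow. □

For nonsingular $\Sigma$ we have

$$\hat\Sigma^{-1}=\Sigma^{-1}-(I+B\Sigma)^{-1}B, \tag{2.6}$$

and the last term is smooth on $\mathcal U$. Choose a matrix $\Lambda$, with rows $\Lambda_i$, such that

$$\Lambda H\Lambda^\top=I,\qquad \Lambda\hat\Sigma^{-1}\Lambda^\top=J=\mathrm{diag}(j_1,\ldots,j_d),\qquad j_1\le\cdots\le j_d.$$

Both $\Lambda$ and $\Lambda^{-1}$ are bounded. Put $a_i=1/j_i$ and $u=\Lambda g$. Then $\Lambda_iM=a_i\Lambda_i$ and $\kappa\asymp\max_i a_i|u_i|$. Let $\nu=11/6$.

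THEOREM 1: *There is a neighborhood of $S^*$ such that every optimal rule a.s. satisfies the following bounds whenever $S_t$ lies in it, with all quantities evaluated at $S_t$:*

(i) $|x_t-g|\le C\kappa$;

(ii) $|\Lambda_i(x_t-g)|\le C(a_i+\kappa)|u_i|+C\kappa^\nu$ *for* $i=1,\ldots,d$.

PROOF: The case $\beta=0$ is trivial. Condition on $\mathcal F_t$, relabel $t$ as $0$, and let $S=(m,\Sigma)\in\mathcal U$ be the current state. For a sequence $Z_n$ and $\alpha\geq1$, write $\|Z\|_\alpha=(\sum_n\beta^nE|Z_n|^\alpha)^{1/\alpha}$. Define

$$\Delta_n=|m_n-m|+\{\mathrm{tr}(\Sigma-\Sigma_n)\}^{1/2},\qquad\omega_n=\kappa+\min(1,\Delta_n).$$

*Step 1: comparison with a constant action.* The rule does at least as well as choosing $g$ forever. By (2.2) and the bounds on the mixed derivatives of $\bar f$,

$$0\le\sum_n\beta^nE\{\bar f(x_n,S_n)-\bar f(g,S_n)\}\le\sum_n\beta^nE\{-c|x_n-g|^2+C|x_n-g|\Delta_n\}.$$

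Hence $\|x-g\|_2\le C\|\Delta\|_2$.

Let $\mathcal D=\sum\beta^nE\,\mathrm{tr}(\Sigma-\Sigma_n)$. Since $E|m_n-m|^2=E\,\mathrm{tr}(\Sigma-\Sigma_n)$, we have $\|\Delta\|_2^2\le4\mathcal D$. By (2.1), $\mathcal D\le C\sum\beta^nE|\Sigma_nx_n|^2$. Moreover,

$$|\Sigma_nx_n|\le\kappa+C\|\Sigma-\Sigma_n\|+\|\Sigma\||x_n-g|,\qquad\|\Sigma-\Sigma_n\|^2\le\|\Sigma\|\,\mathrm{tr}(\Sigma-\Sigma_n).$$

Thus $\mathcal D\le C\kappa^2+C\|\Sigma\|\mathcal D$. For small $\mathcal U$ we obtain

$$\|x-g\|_2+\|\omega\|_2\le C\kappa, \tag{2.7}$$

which contains (i).

The variables $\omega_n+|x_n-g|$ are bounded, so their squares are at most $C$ times their $\nu$th powers. If the moments of $Z_n$ of each order are bounded uniformly in $n$, Hölder's inequality therefore gives

$$\sum_n\beta^nE\{|Z_n|(\omega_n+|x_n-g|)^2\}=O(\kappa^\nu). \tag{2.8}$$

*Step 2: a first-order condition.* By (i), $x_0=x(z_0)$ lies in the chart. Consider choosing $x(z)$ instead, reporting $y_0-m^\top(x(z)-x_0)$ to the original rule as the first observation, and then following that rule. Given $\theta$, this shifts the mean of the reported observation by $\vartheta^\top(x(z)-x_0)$, where $\vartheta=\theta-m$. Differentiating the normal likelihood at $z_0$, we find

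$$\nabla_z\bar f(x_0,S)+\Big(\frac{\partial x}{\partial z}(z_0)\Big)^{\!\top}\sum_{n\ge1}\beta^nE[\varepsilon_0\vartheta\{f(x_n,\theta)-f(g,\theta)\}]=0. \tag{2.9}$$

The differentiation is valid because $f$ is bounded. Subtracting $f(g,\theta)$ changes nothing because $E(\varepsilon_0\mid\theta)=0$.

Let $L=(D^\top D)^{-1}D^\top$. Uniformly in $x\in K$ and $\theta$,

$$x-g=DL(x-g)+O(|x-g|^2),$$
$$f(x,\theta)-f(g,\theta)=\nabla_zf(g,\theta)^\top L(x-g)+O(|x-g|^2).$$

The matrix $W=\vartheta\,\nabla_zf(g,\theta)^\top$ and its derivatives in $\theta$ are bounded, and $EW=\Sigma T$ by Stein's identity. For $n\geq1$ we have $E_nW-EW=O(\omega_n)$. Since $\varepsilon_0=y_0-\theta^\top x_0$, Stein's identity also gives

$$\mathrm{Cov}(\varepsilon_0,W\mid\mathcal F_n)=O(|\Sigma_nx_0|)=O(\omega_n).$$

Therefore $|E_n\{\varepsilon_0(W-EW)\}|\le C(1+|E_n\varepsilon_0|)\omega_n$. By (2.8), the sum in (2.9) equals $\Sigma Tb+O(\kappa^\nu)$, where

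$$b=\sum_{n\ge1}\beta^nE\{\varepsilon_0L(x_n-g)\}=O(\kappa).$$

Expanding the first term of (2.9) about $g$ yields $x_0-g=DGD^\top\Sigma Tb+O(\kappa^\nu)$. We now apply (2.4) and (2.8). The argument is valid at any time $n$ with $S_n\in\mathcal U$, and it gives

$$x_n-g_n=M_n\sum_{l\ge1}\beta^lE_n(\varepsilon_nx_{n+l})+O(\kappa_n)g_n+O(\kappa_n^\nu). \tag{2.10}$$

The sum in (2.10) is $O(\kappa_n)$. At such times, (2.1), (2.3) and Taylor's formula also give

$$g_{n+1}-g_n=\xi_n\Big\{\frac{M_nx_n}{\sqrt{1+s_n^2}}+O(\kappa_n)g_n\Big\}+O(\kappa_n^2(1+\xi_n^2)), \tag{2.11}$$

where the expression in braces is $\mathcal F_n$-measurable.

*Step 3: separation of the coordinates.* Take $S$ in a smaller neighborhood, so that $S_n\notin\mathcal U$ implies $\omega_n\ge c$. Keep $\Lambda,a_i,u_i$ at their time-$0$ values, and put

$$Z_n=\Lambda_i(x_n-g),\qquad e_n=\omega_n|u_i|+\omega_n^\nu.$$

If $S_n\in\mathcal U$, then $\kappa_n$, $g_n-g$ and $M_n-M$ are $O(\omega_n)$. In addition, $(M_n-M)x_n=O(\omega_n^2)$. This holds because $H_n-H$, $B_n-B$ and $\Sigma_nx_n$ are $O(\omega_n)$, while $\Sigma_n-\Sigma=O(\omega_n^2)$. Since $\Lambda_iM=a_i\Lambda_i$, (2.10) and (2.11) imply

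$$|\Lambda_i(x_n-g_n)|\le a_i\sum_{l\ge1}\beta^l|E_n(\varepsilon_nZ_{n+l})|+Ce_n,$$

$$|\Lambda_i(g_{n+1}-g_n)|\le C(1+\xi_n^2)(a_i|u_i|+a_i|Z_n|+e_n).$$

Both inequalities also hold when $S_n\notin\mathcal U$, since their left sides are bounded.

Use the norm with exponent $\alpha=2/\nu>1$. A forward shift by $l$ periods has norm at most $\beta^{-l/\alpha}$, and $\sum_l\beta^{l-l/\alpha}<\infty$. Forming partial sums has norm at most $\sum_{l\geq1}\beta^{l/\alpha}$. The conditional Hölder inequality then gives

$$\|Z\|_\alpha\le C(a_i\|Z\|_\alpha+a_i|u_i|+\|e\|_\alpha).$$

By (2.7), $\|e\|_\alpha\le C(\kappa|u_i|+\kappa^\nu)$. For a small neighborhood $Ca_i\le1/2$, and $|Z_0|\le\|Z\|_\alpha<\infty$ proves (ii). □

## 3. A LYAPUNOV FUNCTION FOR THE EXTENT OF EXPERIMENTATION

Call a time $t$ *good* if

$$t\ge1/\delta\quad\text{and}\quad|m_t-\theta^*|+\|\Sigma_t\|+\|V_t/t-x^*x^{*\top}\|<\delta.$$

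In this section $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over good times. Put

$$U^2=\sum_{i<d}u_i^2,\qquad\sigma^2=\sum_i a_iu_i^2=g^\top\hat\Sigma g.$$

At a good time, $J/t=uu^\top+o(1)$ and $|u|\asymp1$. Together with Theorem 1(i), this gives

$$a_1=o(1),\quad j_{d-1}=o(t),\quad U=o(1),\quad a_du_d^2=\frac{1+o(1)}t,\quad s_t^2\asymp\sigma^2=O(\kappa). \tag{3.1}$$

Thus $U$ measures the part of the action that lies outside the one well-explored direction.

Suppose that $t$ and $t+1$ are good. Write $\xi=\xi_t$, and keep $\Lambda$ at its time-$t$ value. By Theorem 1, (2.1), (2.6) and (2.11),

$$\begin{gathered}\Lambda\hat\Sigma_{t+1}^{-1}\Lambda^\top=J+\tilde u\tilde u^\top+\mathcal E_1,\qquad\Lambda H_{t+1}\Lambda^\top=I+\mathcal E_2,\\ \Lambda g_{t+1}=u+\xi\{b+O(\kappa)u\}+O(\kappa^\nu(1+\xi^2)).\end{gathered} \tag{3.2}$$

Here $\tilde u_i=(1+o(1))u_i$ and $b_i=(1+o(1))a_iu_i$. Each $\mathcal E_l$ has the form $\xi O(\kappa)+O(\kappa^\nu(1+\xi^2))$. The vector $\tilde u$ and all coefficients of $\xi$ are $\mathcal F_t$-measurable.

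The construction below has the following motivation. Noise multiplies $u_i$ by approximately $1+a_i\xi$, which lowers the mean of $|u_i|^p$ for $p<1$. Adding $uu^\top$ to $J$ rotates the coordinates, but it moves the mass of $u$ toward the larger eigenvalues. We therefore follow the mass on the $k$ smallest eigenvalues, for each $k<d$. Eigenvalues can collide, so we use a smooth cutoff. As in Fermi–Dirac smoothing of a spectral projection, its location is fixed by a trace condition.

For a large integer $q\geq7$, let

$$\psi(z)=\frac1{1+z^q}+\frac1{q(1+z)^6},\qquad\chi(z)=z\psi(z)+\int_z^\infty\psi .$$

Both functions decrease, and $\chi'(z)=z\psi'(z)$. For a positive definite matrix $J$ and $1\leq k<d$, define $\lambda=\lambda_k(J)$ and $N_k$ by

$$\mathrm{tr}\,\chi(J/\lambda)=k-\tfrac12,\qquad N_k(u,J)=|\psi(J/\lambda)^{1/2}u|. \tag{3.3}$$

The value of $N_k$ at a state does not depend on the choice of $\Lambda$. Write $\psi_i=\psi(j_i/\lambda)$.

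As $q\to\infty$, we have $\chi(0)\to1$ and $\sup|\chi-\psi|\le\int|z-1||\psi'(z)|dz\to0$. Also, (3.3) implies

$$k\chi(j_k/\lambda)\le k-\tfrac12\le(k-1)\chi(0)+d\chi(j_k/\lambda).$$

For large $q$ it follows that $1/(4d)\le\psi_k\le1-1/(4d)$. Hence $j_k/\lambda\to1$ uniformly in $J$. For each fixed $\eta>0$, we conclude that

$$\psi_i\le2,\qquad\psi_k\ge\frac1{4d},\qquad\psi_i\le\epsilon_q(a_i/a_k)^6\ \text{ if }j_i\ge(1+\eta)j_k, \tag{3.4}$$

where $\epsilon_q$ denotes a quantity tending to zero as $q\to\infty$.

We shall choose $q$ before $\delta$, so unnumbered constants may now depend on $q$. For fixed $q$,

$$\psi(z)\asymp(1+z)^{-6},\qquad z|\psi'(z)|\le C\psi(z),\qquad \lim_{z\to\infty}z|\psi'(z)|/\psi(z)=6.$$

LEMMA 2: *At a good time, $\phi(\tau)=N_k(u,J+\tau\tilde u\tilde u^\top)^2$ satisfies $\phi'(0)\le\{-2/t+o(\sigma^2)\}N_k^2$.*

PROOF: Let $\psi_{il}\le0$ be the divided difference of $j\mapsto\psi(j/\lambda)$ at $j_i,j_l$, taken to be the derivative when they coincide. The Daleckii–Krein formula states that the derivative of a matrix function at a diagonal matrix is entrywise multiplication by its divided differences (cf. Bhatia (1997), Chapter V). Differentiating (3.3), we obtain

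$$\phi'(0)=\sum_{i,l}\psi_{il}u_iu_l\tilde u_i\tilde u_l-\gamma\sum_i\psi_{ii}j_iu_i^2,\qquad\gamma=\frac{\lambda'(0)}{\lambda}=\frac{\sum_i\psi_{ii}j_i\tilde u_i^2}{\sum_i\psi_{ii}j_i^2}.$$

For $i\le l$ we have $|\psi_{il}|\le C\psi_i/j_l$. Also $|\psi_{kk}|j_k^2\ge c\lambda$. Hence $0\le\gamma\le CN_k^2/\lambda\le C\sigma^2$, and the absolute values of all terms in $\phi'(0)$ sum to $O(\sigma^2N_k^2)$. Replacing $\tilde u$ by $u$, also in $\gamma$, therefore changes $\phi'(0)$ by $o(\sigma^2N_k^2)$. After this replacement it becomes

$$\sum_{i\ne l}\psi_{il}u_i^2u_l^2+\sum_i\psi_{ii}(u_i^2-\gamma j_i)^2,$$

in which every term is nonpositive.

Since $\psi_d=o(\psi_i)$ for $i<d$, (3.1) shows that the pairs $(i,d)$ and $(d,i)$ contribute at most

$$-(2-o(1))(N_k^2-\psi_du_d^2)/t.$$

If $\gamma j_d\le u_d^2/3$, the last diagonal term is at most $-\frac49(6-o(1))\psi_du_d^2/t$, which supplies the remaining part. Otherwise $N_k^2\ge c\lambda\gamma\ge c\lambda/j_d$, so that $\psi_du_d^2=O((\lambda/j_d)^6)=o(N_k^2)$. Since $1/t=O(\sigma^2)$, the lemma follows in both cases. □

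Let $R=(I+J/\lambda)^{-1}$, $\Psi=\psi(J/\lambda)$ and $Y=\Psi^{1/2}u$, so that $|Y|=N_k$. Let $N_k^+$ be the value of $N_k$ at time $t+1$ if that time is good, and zero otherwise.

LEMMA 3: *At a good time there are $\mathcal F_t$-measurable vectors $v,e$ such that $|v|+|e|\le C\kappa|Ru|$, $\ 2Y^\top v=\phi'(0)$, and*

$$N_k^+\le|Y+v+\xi(\Psi^{1/2}b+e)|+C\kappa^\nu(1+\xi^2).$$

PROOF: Since $N_k^+$ is bounded, we may suppose that $t+1$ is good and that $\kappa^\nu(1+\xi^2)$ is below a small constant. Keep $\lambda\ge1$ at its time-$t$ value.

Under the substitution $z=\alpha(1-\omega)/\omega$, both $\chi(z)$ and $\psi(z)/\omega^6$ are analytic in $(\omega,\alpha)$ near $[0,1]\times\{1\}$, and the second is positive. Consider the compact set of matrices $0\le R\le I$ that satisfy the trace condition with $\alpha=1$. On this set the $\alpha$-derivative of the trace is bounded away from zero, because of the $k$th eigenvalue. The implicit function theorem therefore gives a smooth function $\Gamma$ on a fixed neighborhood of the set such that

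$$\psi(J'/\lambda_k(J'))^{1/2}=\Gamma(R')R'\quad\text{when }R'=(I+J'/\lambda)^{-1}.$$

Its derivatives are bounded independently of $J$. Put

$$R_\tau=\{I+(J+\tau\tilde u\tilde u^\top)/\lambda\}^{-1}=R-\frac{\tau R\tilde u\tilde u^\top R}{\lambda+\tau\tilde u^\top R\tilde u}.$$

Since $\tilde u^\top R\tilde u/\lambda=O(\sigma^2)=O(\kappa)$, the derivative $\dot R$ at $\tau=0$ satisfies

$$\dot R=O(\kappa),\qquad|\dot Ru|\le C\kappa|Ru|,\qquad R_1=R+\dot R+O(\kappa^2).$$

Let $A=(I+\mathcal E_2)^{1/2}$ and $A_1=\{I+R_1(\mathcal E_2+\mathcal E_1/\lambda)\}^{-1}$. The matrix $A^{-1}\Lambda$ normalizes $H_{t+1}$ to the identity. By (3.2) and the orthogonal invariance of (3.3),

$$N_k^+=\big|\,\Gamma(AA_1R_1A)AA_1\cdot R_1\Lambda g_{t+1}\big|.$$

The matrix before the dot is a smooth function of $(R_1,\mathcal E_1/\lambda,\mathcal E_2)$, equal to $\Gamma(R)$ at $(R,0,0)$. Expand the product to first order. The terms involving $\dot R$ form

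$$v=\frac d{d\tau}\Gamma(R_\tau)R_\tau u\,\Big|_{\tau=0},$$

which has the stated properties. The coefficient of $\xi$ is $\Gamma(R)Rb=\Psi^{1/2}b$ plus a vector of order $\kappa|Ru|$. The remainder is $O(\kappa^\nu(1+\xi^2))$. □

Let $p=19/20$, and put

$$\mathcal A_t=t^{-\nu p}+\min(t^{-3/2},\,j_{d-1}t^{-2})^p.$$

LEMMA 4: *There are $q$ and $\varrho>0$ such that $F=\sum_{k<d}\varrho^kN_k^p$ has the following property. For every $\epsilon>0$, if $\delta$ is sufficiently small, then at good times $F\ge cU^p$ and*

$$E_tF^+\le(1-p/t+\epsilon s_t^2)F+C\mathcal A_t, \tag{3.5}$$

*where $F^+=\sum_{k<d}\varrho^k(N_k^+)^p$.*

PROOF: The lower bound on $F$ follows from (3.4).

We first record an elementary inequality. There are absolute constants $c_0,C_0>0$ such that, for small $a$, all $Y\ne0$ and all vectors $Z,v$,

$$E|Y+v+\xi(aY+Z)|^p\le(1-c_0a^2)|Y|^p+|Y|^{p-2}\{pY^\top v+C_0(|Z|^2+|v|^2)\}. \tag{3.6}$$

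To see this, take $|Y|=1$. For every vector $h$,

$$|Y+h|^p\le1+pY^\top h+\tfrac p2\{|h|^2-(2-p)(Y^\top h)^2\}+C\min(|h|^2,|h|^3).$$

This is Taylor's formula for $|h|\le1/2$ and a growth bound otherwise. The quadratic form equals $-p(1-p)/2$ at $h=Y$. For $h=v+\xi(aY+Z)$, the last term is at most $C(|a\xi|^3+|v+\xi Z|^2)$. Taking expectations proves (3.6).

Fix $k$, and write $\Psi^{1/2}b=a_kY+Z$ and $\zeta=\kappa|Ru|$. If $\zeta\le N_k$, apply (3.6) to the expression in Lemma 3 and use Lemma 2. If $\zeta>N_k$, first remove $v+\xi e$ by subadditivity of $|\cdot|^p$, at a cost $C\zeta^p$ that also covers the term $pN_k^p/t$. In both cases,

$$\begin{aligned}E_t(N_k^+)^p\le{}&\{1-p/t+o(\sigma^2)-c_0a_k^2\}N_k^p+2C_0N_k^{p-2}|Z|^2\\&+C\min(\zeta^2N_k^{p-2},\zeta^p)+C\kappa^{\nu p}.\end{aligned} \tag{3.7}$$

We claim that the second line of (3.7) is at most $o(\mathcal B)+C\mathcal A_t$, where

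$$\mathcal B=\sum_{l<d}(a_l^2+\sigma^2)|u_l|^p.$$

Let $i$ maximize $a_i|u_i|$, so that $\kappa\asymp a_i|u_i|$. Put $\varpi=a_i^2+\sigma^2=o(1)$. Then

$$\kappa\le Ca_i^{1/2}(a_iu_i^2)^{1/2}\le C\varpi^{3/4},\qquad\kappa^\nu\le C|u_i|a_i\kappa^{5/6}\le C|u_i|\varpi^{9/8}.$$

Since $9p/8>1$, we have $\kappa^{\nu p}=o(\mathcal B)$ if $i<d$. If $i=d$, then $\kappa^{\nu p}=O(t^{-\nu p})$. For the minimum in (3.7) there are two cases.

* If $i\le k$, then $N_k\ge c|u_i|$. Since $|Ru|=o(1)$, we get $\zeta^2N_k^{p-2}=o(a_i^2|u_i|^p)$.
* If $i>k$, then $|Ru|\le C\lambda a_i|u_i|$ and $N_k\ge c(\lambda a_i)^3|u_i|$. The minimum is therefore at most
$$\zeta^{3p/2}N_k^{-p/2}\le C\kappa^{3p/2}|u_i|^p.$$
For $i<d$ this is $O(\varpi^{9p/8}|u_i|^p)=o(\mathcal B)$. For $i=d$ it is $O(t^{-3p/2})$, and we also have $\zeta^p\le C(j_{d-1}/t^2)^p$.

This proves the claim. Next consider

$$|Z|^2=\sum_i\psi_iu_i^2\{(1+o(1))a_i-a_k\}^2.$$

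The indices $i\ge k$ with $j_i<(1+\eta)j_k$ contribute at most $2\eta^2a_k^2N_k^2$. Fix $\eta$ so that $4C_0\eta^2\le c_0/2$. For the other indices, use $N_k^{p-2}\psi_iu_i^2\le\psi_i^{p/2}|u_i|^p$, together with (3.4) and $3p>2$. The index $d$ contributes $O(t^{-2})$ to (3.7). Writing $X_i=a_i^2|u_i|^p$, we obtain

$$\begin{aligned}E_t(N_k^+)^p\le{}&\{1-p/t+o(\sigma^2)\}N_k^p-c_1X_k+C_1\sum_{i<k}X_i\\&+\epsilon_q\sum_{k<i<d}X_i+o(\mathcal B)+C\mathcal A_t.\end{aligned}$$

The constants $c_1,C_1$ depend only on $d$. In particular, they do not depend on $q$.

Choose $\varrho<1$ so that $C_1\varrho/(1-\varrho)\le c_1/4$. Then choose $q$ so that $d\epsilon_q\le c_1\varrho^d/4$. Multiply by $\varrho^k$ and sum over $k<d$. The coefficient of each $X_i$ is at most $-c_1\varrho^i/2$. Finally, $\mathcal B\le\sum_{i<d}X_i+C\sigma^2F$ and $\sigma^2\asymp s_t^2$, so a sufficiently small $\delta$ gives (3.5). □

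## 4. LIMITING BELIEFS AND ACTIONS

The states $S_t$ converge a.s. to a limit $S_\infty=(m_\infty,\Sigma_\infty)$. Given the whole history, $\theta$ has distribution $N(m_\infty,\Sigma_\infty)$ under $Q$, and the agent's limiting belief is this distribution reweighted by $w$. The agent therefore learns a linear combination $v^\top\theta$ exactly when $\Sigma_\infty v=0$.

THEOREM 2: *Assume (A1) and (A2), with $d\ge2$ and $0\le\beta<1$. Every optimal rule has the following properties.*

(i) *There is an open set $\mathcal O$ of states, containing $(\theta,0)$ for every regular $\theta$ and depending only on $K,r,w,\beta$, such that $\Sigma_\infty$ has rank $d-1$ a.s. on $\{S_\infty\in\mathcal O\}$.*

(ii) *For Lebesgue-almost every regular $\theta$,*

$$P_\theta\Big\{\sup_t\lambda_{\min}\Big(\sum_{n<t}x_nx_n^\top\Big)<\infty\Big\}=1.$$

(iii) *For Lebesgue-almost every regular $\theta$,*

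$$P_\theta\Big\{\liminf_{t\to\infty}|x_t-x^*(\theta)|>0\Big\}=1.$$

PROOF: Fix a regular $\theta^*$. Apply Lemma 4 with $2d\epsilon/p\le0.04$. Fix $t_0$, and let $\tau$ be the first time $t\geq t_0$ that is not good. We show that

$$I_t=\mathrm{tr}\,V_t-\lambda_{\max}(V_t)$$

is a.s. bounded on $\{\tau=\infty\}$.

At good times $I_t\asymp j_{d-1}\ge1$. Let $\ell$ be the last column of $\Lambda^{-1}$. By (2.6), $V_t=j_d\ell\ell^\top+O(I_t)$, so $\ell$ is within $O(I_t/t)$ of the leading eigenspace of $V_t$. By Theorem 1(i), $x_t=u_d\ell+O(U_t+1/t)$. The increment of $I_t$ is at most the squared distance from $x_t$ to that eigenspace. Hence

$$I_{t+1}-I_t\le C(U_t^2+I_t^2/t^2). \tag{4.1}$$

By (3.1), we may take $\delta$ so small that $CI_t/t\le0.1$ at good times, for the constant $C$ in (4.1).

For $0<\alpha\le1$, define

$$Z_t=t^{p\alpha}\exp\Big(-\epsilon\sum_{n=t_0}^{t-1}s_n^2\Big)F_t\,1_{\{\tau>t\}}.$$

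By (3.5), $E_tZ_{t+1}\le Z_t+Ct^{p\alpha}\mathcal A_t1_{\{\tau>t\}}$. We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $E_tZ_{t+1}\le Z_t+b_t$, then $Z_t$ converges a.s. on $\{\sum b_t<\infty\}$.

On $\{\tau=\infty\}$ we have $s_n^2\le1$ for $n\geq t_0$, and so

$$\sum_{n=t_0}^{t-1}s_n^2\le2\log\frac{\det V_t}{\det V_{t_0}}\le2d\log t+O(1).$$

Consequently, a.s. on this event, and with random implied constants,

$$\sum_t t^{p\alpha}\mathcal A_t<\infty\quad\text{implies}\quad U_t=O(t^{-\alpha+0.04}). \tag{4.2}$$

We apply (4.2) twice. Since $\mathcal A_t\le2t^{-3p/2}$ and $p(1.5-0.44)>1$, we may first take $\alpha=0.44$. This gives $U_t=O(t^{-0.4})$. By (4.1),

$$I_{t+1}\le(1+0.1/t)I_t+O(t^{-0.8}),$$

so $I_t=O(t^{0.2})$. It follows that $\mathcal A_t=O(t^{-1.8p})$. Since $p(1.8-0.7)>1$, we may now take $\alpha=0.7$, which gives $U_t=O(t^{-0.66})$. The right side of (4.1) is therefore summable, and $I_t$ is bounded.

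Taking the union over $t_0$, we conclude that $\Sigma_\infty$ has rank $d-1$ a.s. on the event that all large times are good. Indeed, on that event the largest eigenvalue of $V_t$ diverges and the others stay bounded.

Theorem 1(i) gives $|x_t-x^*|\le C|S_t-S^*|$ near $S^*$. Hence all large times are good if $S_\infty$ belongs to a sufficiently small open neighborhood of $S^*$. Let $\mathcal O$ be the union of these neighborhoods over all regular $\theta^*$. Countably many of them cover $\mathcal O$, which proves (i).

On $\{\Sigma_\infty=0\}$ we have $m_\infty=\theta$ a.s. If $\theta$ is also regular, then $S_\infty\in\mathcal O$, and (i) gives rank $d-1\ge1$, a contradiction. Thus $\Sigma_\infty\ne0$ a.s. on the event that $\theta$ is regular. Since $\Pi_0$ is equivalent to Lebesgue measure, Fubini's theorem gives (ii).

To prove (iii), note that $\sum_t|\Sigma_tx_t|^2<\infty$ by (2.1). Every limit point of $x_t$ therefore lies in the kernel of $\Sigma_\infty$. Condition on a history with $\Sigma_\infty\ne0$, and choose $v\ne0$ in the range of $\Sigma_\infty$. It suffices to show that the regular $\theta$ with $v^\top x^*(\theta)=0$ form a null set under $N(m_\infty,\Sigma_\infty)$.

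At such a $\theta$, (C2) implies $D^\top v\ne0$. By (2.5) with $\Sigma=0$, the derivative of $v^\top x^*(\theta)$ in the direction $v$ is

$$v^\top DGT^\top v=\rho\,v^\top DGD^\top v\ne0.$$

The set in question thus meets each line parallel to $v$ in at most countably many points, and it is null. Another application of Fubini's theorem gives (iii). □

Since $K$ is compact and $x^*(\theta)$ is unique, part (iii) implies that the loss per period relative to full information is eventually bounded below by a positive random constant.

Part (i) shows that when the limiting belief is in $\mathcal O$, the agent learns one linear combination and none independent of it. This event can have probability arbitrarily close to one. Keep $w$ fixed and let $\Pi_0=N(\theta^*,\epsilon I)$ with $\theta^*$ regular. Then $\Sigma_\infty\le\epsilon I$ and $E|m_\infty-\theta^*|^2\le d\epsilon$, while $dP/dQ$ remains bounded as $\epsilon\to0$. Hence $P\{S_\infty\in\mathcal O\}\to1$.

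**EXAMPLE 1:** Let $r(x,\mu)=\mu$. Let $K$ be the smooth boundary of a convex body with positive Gaussian curvature and with the origin in its interior, such as a centered ellipsoid. Every $\theta\ne0$ with $w(\theta)>0$ is regular. Indeed, the tangent space at $x^*(\theta)$ is $\theta^\perp$, and $\theta^\top x^*(\theta)>0$.

Hence, for every prior satisfying (A2) and every $\beta<1$, an optimal rule has linearly growing undiscounted regret with probability one. For $\beta=0$ and a normal prior, this includes the greedy ridge regression rule. By contrast, rules with deliberate exploration attain regret of order $\sqrt t$ on such sets (cf. Rusmevichientong and Tsitsiklis (2010)).

**EXAMPLE 2:** A monopolist chooses a price $z_1$ and advertising levels $z_2,\ldots,z_{d-1}$ from a box, and observes sales $\theta^\top(1,z)+\varepsilon$. Expected profit is $(z_1-c_*)\mu-\Phi(z)$, where $c_*$ is the unit cost and $\Phi$ is a smooth advertising cost. A parameter of positive prior density is regular if its optimum is unique, interior and nondegenerate, with $z_1\neq c_*$. For any smooth prior density with compact support among such parameters, the monopolist almost surely fails to learn the demand function and eventually stays away from the best combination of price and advertising.

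For $K=\{1\}\times[\underline z,\bar z]$ and a normal prior, part (ii) is due to Kaji, Kandori and Yamamoto (2026), who need less smoothness and also treat optima at the endpoints. The multiplicative collapse of a scalar action gap is the mechanism of their result. They approximate the optimal policy by a smooth map, using an auxiliary Bellman problem.

With several controls, the ratios of the $a_i$ can be unbounded, the principal directions rotate, and noise can increase the mean of $U^p$. The coordinatewise bound in Theorem 1 and the weighted family of cutoffs in Lemma 4 address these difficulties, without requiring differentiability of the value function.

Unlike the finite-armed theorem of Brezzi and Lai, Theorem 2 allows an exceptional null set of parameters. It gives the exact rank of $\Sigma_\infty$ only on $\mathcal O$. It also does not cover action sets of dimension less than $d-1$, such as those arising in polynomial regression.
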